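\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Sbar}{\overline{S}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Recovering a Manifold from First-Order Geometric Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric scattering transform attaches to a signal on a compact Riemannian manifold a list of numbers that is unchanged by isometries. We ask whether this list determines the manifold and the signal, and we show that, for the standard heat wavelets $W_j$, its first layer already does. We work in an explicit class that contains a generic metric on every closed manifold of dimension at least two, and almost every signal. Within this class, the averages of $|W_jf|$ at any infinite set of coarse scales determine the dimension, the topology and the metric. They also determine $f$ up to isometry, sign and an additive constant. The same holds for the averages of $|W_jf|^q$ for every finite $q\geq1$ except $q=2$, where it fails. The second and fourth moments together single out a generic pair among all manifolds and signals, up to lifts that no scattering coefficient can detect. The proofs apply equally to the heat semigroup, so generic manifolds can also be told apart by one mixing curve of Brownian motion.
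\end{abstract}

\section{Introduction}

An invariant representation of data is useful only if it does not forget too much. For shapes, and for signals on shapes, the ideal is a complete invariant: a list of numbers that agree for two inputs exactly when the inputs differ by an isometry. The best known candidate, the Laplace spectrum, is not complete \citep{milnor,sunada}. Its analogue for signals, the power spectrum, discards every phase.

The scattering transform of \citet{mallat} retains more than the power spectrum by alternating wavelet filters with absolute values before averaging. \citet{pwh} carried it over to compact manifolds, with wavelets built from the heat kernel as their main example. They asked for representations that are invariant to isometries, stable to diffeomorphisms, and discriminative. The construction was developed further by \citet{pgwh}, \citet{chewmeasure} and \citet{chua}, and its $q$-th moments serve as features for graphs and point clouds in \citet{gao} and \citet{chewcloud}. The invariance and stability theorems in this literature bound the distance between two representations from above. They do not say whether different inputs receive different coefficients. Indeed, the architecture rests on the expectation that one layer is not enough: averaging a wavelet modulus destroys information, and the deeper layers are there to recover it. Uniqueness theorems in phase retrieval, such as that of \citet{mw}, start from the moduli before they are averaged.

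Spectral geometry offers several ways to determine a manifold, from data of a richer kind. Some use the multiplicative or order structure of functions together with the Laplacian \citep{connes,abe,schaefer}, or the heat kernel at every point \citep{sog}. The boundary control method of \citet{bk} uses functions observed on a known set. For example, a closed manifold is determined by its eigenvalues and the Cauchy data of its normalized eigenfunctions on a separating hypersurface \citep{kkl}. It is also determined by the response, on an open set, to one specially designed heat source \citep{hlyz}. Reconstruction from a scalar process is studied by \citet{assaad}. First-order scattering supplies only one spatial average at each scale. The signal is unknown, and no point of the manifold is marked.

In this paper we show that these averages suffice. Section~\ref{sec:setup} describes the class of manifolds and signals that we consider and shows that it is generic. In Section~\ref{sec:moments} we expand the first-order coefficients at coarse scales. Each term of the expansion is attached to a product of eigenfunctions, and for a generic metric different terms decay at different rates. Because the absolute value has a corner at zero, the nonlinear terms are concentrated on the nodal set of the first eigenfunction. In Section~\ref{sec:complete} we reconstruct this hypersurface, use it as an observation surface for waves, and prove our main result, Theorem~\ref{thm:main}. Section~\ref{sec:further} treats comparison with arbitrary manifolds and gives the consequences for Brownian motion.

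Several ideas are borrowed. The passage from $L^q$ norms with $q\neq2$ to a weighted composition operator is modeled on the theory of $L^q$ isometries \citep{lamperti}, although here we know only a formal Taylor series of the norm at one function. The use of unique continuation and distance functions is that of the boundary control method \citep{kklbook,hlos}. We cannot quote \citet{kkl} directly, since our data give eigenfunctions only up to unknown factors. That bounds on such factors can replace their values is an idea from inverse problems with disjoint data \citep{lo,ylinen}.

\subsection{Notation}

All manifolds are smooth, compact and connected, and have no boundary. We write $\g$ for the metric of $\M$, $d$ for its dimension, and $r$ for the geodesic distance between points or sets. Integrals against $dx$, and the norms $\|\cdot\|_q$, refer to the volume normalized to have total mass one. The eigenvalues of $-\Delta$ are $0=\lambda_0<\lambda_1\leq\lambda_2\leq\cdots$, with real orthonormal eigenfunctions $\varphi_k$. A \emph{signal} is a real function or distribution $f$. We put $\widehat f(k)=\langle f,\varphi_k\rangle$ and $f_k=\widehat f(k)\varphi_k$. Objects on a second manifold $\M'$ carry a prime, and $V_\zeta f=f\circ\zeta^{-1}$.

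Let $E$ be the space of smooth functions with mean zero. By Weyl's law and elliptic estimates, $\|\varphi_k\|_{C^m}$ grows at most polynomially in $k$, and the Fourier transform identifies $E$ with the rapidly decreasing sequences. A function or tensor is \emph{flat} on a set if it vanishes to infinite order at each point of that set. We use elliptic unique continuation \citep{aronszajn} in the following form. A solution of $(\Delta+\lambda)u=0$ on a connected domain is zero if it vanishes on an open subset, or if $u$ and $\nabla u$ vanish on a piece of a smooth hypersurface in the domain or in its boundary.

\section{Problem Setup}\label{sec:setup}

Wavelets annihilate constants, and the absolute value removes a global sign. We therefore call two pairs $(\M,f)$ and $(\M',f')$ \emph{equivalent} if
\begin{equation}\label{eq:equiv}
f'=\pm V_\zeta f+c
\end{equation}
for an isometry $\zeta:\M\to\M'$ and a constant $c$. Our problem is to show that pairs with the same invariant scattering coefficients are equivalent. We do not assume that the manifolds are diffeomorphic, or that they have the same dimension.

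Some hypothesis is needed. Suppose that a smooth map $\kappa:\M'\to\M$ satisfies
\begin{equation}\label{eq:lift}
\Delta'(u\circ\kappa)=(\Delta u)\circ\kappa,\qquad\forall\,u\in C^\infty(\M).
\end{equation}
These maps are the Riemannian submersions with minimal fibers \citep{watson}, and they include coverings and projections from products. Composition with $\kappa$ commutes with functions of the Laplacian and with the absolute value, and it preserves averages. Thus $f$ and its \emph{lift} $f\circ\kappa$ have the same invariant coefficients of every order. The lifted signal fails to excite the modes of $\M'$ that do not come from $\M$. This leads to the following conditions.

\begin{definition}
A manifold $\M$ is \emph{nonresonant} if $\lambda_1,\lambda_2,\ldots$ are linearly independent over $\Q$ and zero is a regular value of $\varphi_1$.
\end{definition}

In particular, a nonresonant manifold has simple spectrum, and so $d\geq2$.

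\begin{definition}
A signal $f$ on a nonresonant manifold is \emph{full} if $\widehat f(k)\neq0$ for all $k\geq1$. It is \emph{broadband} if there are $c,A>0$ such that $|\widehat f(k)|\geq ck^{-A}$ for all $k\geq1$.
\end{definition}

\begin{proposition}\label{prop:generic}
\begin{enumerate}
\item[(i)] On every manifold of dimension $d\geq2$, the nonresonant metrics form a residual set in the $C^\infty$ topology.
\item[(ii)] Let $f$ be any signal on a nonresonant manifold, let $a,\epsilon>0$, and let $\xi_k$ be independent variables, all standard Gaussian or all uniform on $[-1,1]$. Then $f+\epsilon\sum_{k\geq1}k^{-a}\xi_k\varphi_k$ is almost surely broadband.
\item[(iii)] On a nonresonant manifold, the Dirac mass $\delta_x$ is full for almost every $x$.
\end{enumerate}
\end{proposition}

The perturbation in (ii) can be made arbitrarily small in any given $C^m$ or Sobolev norm. This is the sense in which almost every signal is broadband. The proof is in Appendix~\ref{app:generic}.

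\section{First-Order Scattering Moments}\label{sec:moments}

The geometric wavelets of \citet{pwh} with low-pass filter $e^{-\lambda}$ are
\[
W_jf=\sum_{k\geq1}\left(e^{-2^j\lambda_k}-e^{-2^{j+1}\lambda_k}\right)^{1/2}f_k .
\]
As in \citet{pgwh}, we omit the normalization by multiplicities, which is trivial when the spectrum is simple. As $J\to\infty$, the first-order coefficient $e^{2^J\Delta}|W_jf|$ converges to the constant $\Sbar_1[j]f$, where
\[
\Sbar_q[j]f=\int_\M|W_jf|^q\,dx,\qquad 1\leq q<\infty .
\]
It costs nothing to allow more general filters. Fix a smooth function $\psi:[0,1)\to\R$ with $\psi(0)=0$ and $\psi'(0)=1$, and let
\[
P_tf=\sum_{k\geq1}\psi(e^{-t\lambda_k})f_k,\qquad t>0.
\]
If $\psi(s)=s\sqrt{1-s^2}$, then $W_j=P_{2^{j-1}}$. The choice $\psi(s)=s-s^2$ gives the diffusion wavelets used by \citet{chewmeasure}, and $\psi(s)=s$ gives the heat flow with its mean removed.

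Let $\M$ be nonresonant and let $f$ be full. The nodal set $Z=\{f_1=0\}$ is then a nonempty smooth hypersurface, possibly disconnected. Put $\sigma(s)=|s|^q$. Since zero is a regular value of $f_1$, the distributional derivatives of $\sigma$ can be composed with $f_1$, and we define
\[
B_m(a)=\langle\sigma^{(m)}(f_1),a\rangle,\qquad a\in C^\infty(\M),\ m\geq0.
\]
If $q$ is an odd integer, then $\sigma^{(q+1+i)}=2\,q!\,\delta^{(i)}$, and so $B_m$ is supported on $Z$ for $m>q$. In particular, when $q=1$, $B_2$ is a positive multiple of the surface measure on $Z$ divided by $|\nabla f_1|$.

Set $\mu_1=\lambda_1$ and $\mu_k=\lambda_k-\lambda_1$ for $k\geq2$. These numbers are positive, tend to infinity, and are linearly independent over $\Q$. We let $\alpha=(\alpha_k)_{k\geq1}$ range over finitely supported sequences of nonnegative integers. The numbers $\alpha\cdot\mu$ are then distinct, and only finitely many lie below any bound.

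\begin{lemma}\label{lem:expansion}
There are real numbers $c_\alpha$ such that, for every $R>0$,
\[
\frac{\|P_tf\|_q^q}{\psi(e^{-t\lambda_1})^q}=\sum_{\alpha\cdot\mu\leq R}c_\alpha e^{-t\,\alpha\cdot\mu}+o(e^{-Rt})\qquad\text{as }t\to\infty.
\]
If $\alpha_1=0$, then $\alpha!\,c_\alpha=B_{|\alpha|}\big(\prod_kf_k^{\alpha_k}\big)$.
\end{lemma}

We prove Lemma~\ref{lem:expansion} in Appendix~\ref{app:expansion}.

\subsection{Decoding the Expansion}

An expansion of this kind is determined by the values of the function on any unbounded set. However, many $c_\alpha$ may vanish, so it is not evident which of the visible exponents are the $\mu_k$. The next proposition shows that enough terms always survive. Its proof is in Appendix~\ref{app:decode}.

\begin{proposition}\label{prop:decode}
Let $f$ and $f'$ be full signals on nonresonant manifolds, and let $1\leq q<\infty$, $q\neq2$. Suppose that $\|P_tf\|_q=\|P'_tf'\|_q$ for an unbounded set of $t$. Then $\lambda_k=\lambda_k'$ for all $k$, and
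\begin{equation}\label{eq:decode}
B_m(f_{k_1}\cdots f_{k_m})=B'_m(f'_{k_1}\cdots f'_{k_m}),\qquad\forall\,m\geq0,\ k_1,\ldots,k_m\geq1.
\end{equation}
\end{proposition}

The case $q=2$ is elementary. On any manifold,
\begin{equation}\label{eq:L2}
\|P_tf\|_2^2=\sum_{\lambda>0}\psi(e^{-t\lambda})^2\|\pi_\lambda f\|_2^2,
\end{equation}
where $\pi_\lambda$ is the projection onto an eigenspace. By removing leading terms one at a time, we see that the values of \eqref{eq:L2} on an unbounded set carry exactly the same information as the power spectrum $\lambda\mapsto\|\pi_\lambda f\|_2$, $\lambda>0$.

\section{Completeness of the First Layer}\label{sec:complete}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $f$ and $f'$ be full signals on nonresonant manifolds $\M$ and $\M'$, and suppose that
\[
\|P_tf\|_q=\|P'_tf'\|_q\qquad\text{for an unbounded set of }t.
\]
Assume one of the following:
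\begin{enumerate}
\item[(a)] $q=1$, and $f$ and $f'$ are broadband;
\item[(b)] $q=1$, and also $\|P_tf\|_2=\|P'_tf'\|_2$ for an unbounded set of $t$;
\item[(c)] $1<q<\infty$ and $q\neq2$.
\end{enumerate}
Then there is an isometry $\zeta:\M\to\M'$ such that $f'=\pm V_\zeta f+c$ for a constant $c$.
\end{theorem}

In particular, two inequivalent broadband signals on nonresonant manifolds satisfy
\[
\Sbar_1[j]f\neq\Sbar_1[j]f'\qquad\text{for all but finitely many }j\geq0.
\]
The exponent $q=2$ must be excluded, since \eqref{eq:L2} is unchanged when the $f_k$ are multiplied by arbitrary signs. Only finitely many sign patterns give equivalent signals, because the isometry group is a compact Lie group that embeds in a product of copies of $\{\pm1\}$.

\begin{proof}
By Proposition~\ref{prop:decode}, the two manifolds have the same eigenvalues. Define a linear map $T$ by $Tf_k=f_k'$ for $k\geq1$, so that $T\varphi_k=b_k\varphi_k'$ with $b_k=\widehat{f'}(k)/\widehat f(k)$.

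We claim that $|b_k|$ and $|b_k|^{-1}$ grow at most polynomially. In case (a) this follows from the definition, since the Fourier coefficients of a distribution grow at most polynomially. In case (b), \eqref{eq:L2} gives $|b_k|=1$. In case (c), \eqref{eq:decode} with $m=2$ reads
\[
\int_\M|f_1|^{q-2}\varphi_k^2\,dx=b_k^2\int_{\M'}|f_1'|^{q-2}(\varphi_k')^2\,dx .
\]
The weight $|f_1|^{q-2}$ is integrable, so the left side is at most $C\|\varphi_k\|_\infty^2$. If $q<2$, the weight is bounded below. If $q>2$, we use that $\{|f_1|<\epsilon\}$ has volume at most $C\epsilon$. Taking $\epsilon=(2C\|\varphi_k\|_\infty^2)^{-1}$ shows that the left side is at least $\epsilon^{q-2}/2$. The same bounds hold on $\M'$, which proves the claim.

Thus $T$ extends to a continuous bijection $E\to E'$ with continuous inverse, and
\begin{equation}\label{eq:intertwine}
T\Delta=\Delta'T,\qquad T\cos\big(t\sqrt{-\Delta}\big)=\cos\big(t\sqrt{-\Delta'}\big)T.
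\end{equation}
By \eqref{eq:decode} and continuity,
\begin{equation}\label{eq:forms}
B_m(u_1\cdots u_m)=B_m'(Tu_1\cdots Tu_m),\qquad\forall\,u_1,\ldots,u_m\in E.
\end{equation}
Lemmas~\ref{lem:jets}, \ref{lem:open} and \ref{lem:global} below now provide an isometry $\zeta:\M\to\M'$, a nonempty open set $\Omega$, and a constant $w\neq0$ such that $(Tu)\circ\zeta=wu$ on $\Omega$ for all $u\in E$. The function $f_k'\circ\zeta-wf_k$ solves $(\Delta+\lambda_k)u=0$ and vanishes on $\Omega$, so it vanishes on $\M$. Finally, \eqref{eq:decode} with $m=0$ says that $\|f_1\|_q=\|f_1'\|_q$, and hence $w=\pm1$.
\end{proof}

In the three lemmas, $q\neq2$ and $T:E\to E'$ is an isomorphism satisfying \eqref{eq:intertwine} and \eqref{eq:forms}. The first is algebraic, and it turns \eqref{eq:forms} into a correspondence between points.

\begin{lemma}\label{lem:jets}
There are nonempty closed sets $K\subset\M$ and $K'\subset\M'$, a local diffeomorphism $\kappa$ from a neighborhood of $K'$ into $\M$ that maps $K'$ bijectively onto $K$, and a smooth function $w$ with no zero on $K'$, such that
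\[
Tu-w\cdot(u\circ\kappa)\quad(u\in E),\qquad \kappa^*\g-\g',\qquad dw
\]
are all flat on $K'$. If $q$ is an odd integer, then $K=Z$ and $K'=Z'$. Otherwise $K'$ has an interior point.
\end{lemma}

For $q=1$ this gives only Taylor series along a hypersurface, which say nothing by themselves about a smooth metric nearby. The second lemma uses waves to leave the hypersurface, and the third uses them to reach the rest of the manifold.

\begin{lemma}\label{lem:open}
There are a nonempty open set $\Omega\subset\M$, a diffeomorphism $\zeta$ of $\Omega$ onto an open subset of $\M'$ with $\zeta^*\g'=\g$, and a constant $w\neq0$, such that $(Tu)\circ\zeta=wu$ on $\Omega$ for all $u\in E$.
\end{lemma}

\begin{lemma}\label{lem:global}
The map $\zeta$ of Lemma~\ref{lem:open} extends to an isometry of $\M$ onto $\M'$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:jets}, \ref{app:open} and \ref{app:global}.

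\section{Arbitrary Manifolds and Mixing Curves}\label{sec:further}

Theorem~\ref{thm:main} places hypotheses on both pairs. Applications typically use several moments at once, and with the second and fourth we need no hypothesis on the second pair. The only ambiguity is then the one described in Section~\ref{sec:setup}.

\begin{theorem}\label{thm:onesided}
Let $\M$ be nonresonant and let $f\in L^2(\M)$ be full. Let $\M'$ be any manifold and let $f'\in L^2(\M')$ be any signal. The following are equivalent.
\begin{enumerate}
\item[(i)] For each $q\in\{2,4\}$, we have $\Sbar_q[j]f=\Sbar_q[j]f'$ for infinitely many $j\geq0$.
\item[(ii)] There are a Riemannian submersion $\kappa:\M'\to\M$ with minimal fibers and a constant $c$ such that $f'=\pm f\circ\kappa+c$.
\end{enumerate}
If $\M$ and $\M'$ also have the same dimension and Riemannian volume, then $\kappa$ is an isometry.
\end{theorem}

The proof, which needs no waves, is in Appendix~\ref{app:onesided}.

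We next take $\psi(s)=s$. Let $\rho$ be a probability measure on $\M$, and let $p_t=e^{t\Delta}\rho$ be the density, with respect to $dx$, of Brownian motion started from $\rho$. Its \emph{$L^q$ mixing curve} is
\[
D_q(t)=\|p_t-1\|_q=\|P_t\rho\|_q .
\]
For $q=1$ this is twice the total variation distance to equilibrium.

\begin{corollary}\label{cor:mixing}
Let $\M$ and $\M'$ be nonresonant.
\begin{enumerate}
\item[(i)] If Brownian motions started from broadband laws on $\M$ and $\M'$ have the same total variation distance to equilibrium at an unbounded set of times, then $\M$ and $\M'$ are isometric.
\item[(ii)] Let $x\in\M$ and $x'\in\M'$ lie outside the null sets on which some eigenfunction vanishes. Suppose that the mixing curves from $x$ and $x'$ agree at an unbounded set of times, either for one $q\in(1,\infty)\setminus\{2\}$, or for both $q=1$ and $q=2$. Then there is an isometry $\M\to\M'$ that takes $x$ to $x'$.
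\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}. In (ii), the identity $\delta_{x'}=\pm\delta_{\zeta(x)}+c$ forces $\zeta(x)=x'$.
\end{proof}

\section{Conclusion}

The first layer of geometric scattering, with its original heat wavelets, is a complete invariant on a class containing generic manifolds and almost all signals. On this class, the coarse first-order coefficients determine the invariant coefficients of every higher order. The case for deeper layers therefore rests on how robustly they encode information. Our argument gives no stability estimate, since it reads the geometry from terms that decay exponentially in $2^j$. For $q=1$ it also relies on the continuum. On a finite graph where $f_1$ has no zero, the sign of $P_tf$ eventually stops changing, and all the nonlinear terms disappear.

Two questions remain open. We do not know whether the broadband condition in Theorem~\ref{thm:main}(a) can be dropped, which would allow the total variation curve from almost any single point to be used alone. We also do not know what first-order coefficients determine on resonant manifolds such as round spheres.

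\appendix

\section{Proof of Proposition \ref{prop:generic}}\label{app:generic}

In (ii), the $k$-th coefficient is almost surely nonzero, and it has modulus less than $k^{-a-2}$ with probability at most $\epsilon^{-1}k^{-2}$. The Borel--Cantelli lemma applies. Part (iii) holds because nodal sets have measure zero.

For (i), \citet{uhlenbeck} proved that a generic $C^m$ metric, with $m$ large, has simple spectrum, and that zero is then a regular value of every eigenfunction. For $\lambda_1$ and $\varphi_1$ these conditions are open, so they hold on an open dense set of smooth metrics. It remains to fix integers $n_1,\ldots,n_N$ with $n_N\neq0$ and to show that the continuous function
\[
F(\g)=\sum_{k=1}^Nn_k\lambda_k(\g)
\]
does not vanish identically near any metric $\g_0$. We may assume that $N\geq2$. We follow the analytic continuation strategy that \citet{ps} use for domains, together with the codimension argument of \citet{cdv} and \citet{teytel}.

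\emph{A metric with $F\neq0$.} We use the classical dumbbell. Give $\M$ a metric that is Euclidean near $N-1$ points, and take $N-1$ spheres, each Euclidean near one point. Remove balls of radius $\epsilon$ around these points and glue the spheres to $\M$ along the boundaries. This gives a continuous metric on $\M$, which can be smoothed while changing each eigenvalue by a factor of at most two. Points have zero capacity when $d\geq2$, so test functions on the $N$ pieces show that $\lambda_{N-1}\to0$ as $\epsilon\to0$. Each piece satisfies a Poincar\'e inequality uniformly in $\epsilon$, so Neumann bracketing bounds $\lambda_N$ from below. Hence $F(\g_1)\neq0$ for some $\g_1$.

\emph{Multiple eigenvalues have codimension two.} Let $u,v$ be orthonormal eigenfunctions of a metric $\g$ with the same eigenvalue $\lambda>0$. The first variation of $\int(\nabla u\cdot\nabla v-\lambda uv)\,dx$, when the metric moves in the direction of a symmetric tensor $\gamma$, is
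\[
Q_\gamma(u,v)=\int_\M\Big[-\gamma(\nabla u,\nabla v)+\tfrac12(\tr\gamma)(\nabla u\cdot\nabla v-\lambda uv)\Big]dx .
\]
By unique continuation, there is a point where neither gradient vanishes. For $d\geq2$, the symmetric product of two nonzero vectors is never a multiple of the identity. So $Q_\gamma(u,v)\neq0$ for some trace-free $\gamma$.

The triples $(\g,u,v)$ with $\g$ on the segment $[\g_0,\g_1]$ and $0<\lambda\leq\lambda_N(\g)$ form a compact set. Thus finitely many tensors $\gamma$ suffice for all of them and, by elliptic compactness, for all such triples with $\g$ near the segment. Let $\mathcal O$ be a small convex neighborhood of the segment in a finite-dimensional affine space containing these directions.

Let $\mathcal B\subset\mathcal O$ be the closed set on which one of $\lambda_1,\ldots,\lambda_N$ is multiple. It is the union of the sets
\[
\mathcal B_{ij}=\{\lambda_{i-1}<\lambda_i=\cdots=\lambda_j<\lambda_{j+1}\},\qquad 1\leq i\leq N,\ j>i.
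\]
Near a point of $\mathcal B_{ij}$, the numbers $\lambda_i,\ldots,\lambda_j$ are the eigenvalues of a smooth symmetric matrix $A(\g)$, whose derivative at that point is the matrix of $Q_\gamma$ on the eigenspace \citep{kato}. On $\mathcal B_{ij}$ we have $A_{12}=0$ and $A_{11}-A_{22}=0$. The differentials of these two functions are independent, since any nontrivial combination of them is a nonzero multiple of $\gamma\mapsto Q_\gamma(u,v)$ for a rotated orthonormal pair $u,v$.

Therefore $\mathcal B$ is covered by countably many submanifolds of codimension two, and $\mathcal O\setminus\mathcal B$ is open, dense and connected. The function $F$ is real analytic on it. If $F$ vanished near $\g_0$, it would vanish on $\mathcal O\setminus\mathcal B$ and hence at $\g_1$, a contradiction. \qed

\section{Proof of Lemma \ref{lem:expansion}}\label{app:expansion}

Choose a cutoff $\chi$ equal to one near $Z$ and a vector field $X$ with $Xf_1\geq1$ on $\supp\chi$. Fix $m\geq1$, and let $v$ be a smooth function close to $f_1$ in $C^{m+1}$. Then $|v|$ is bounded below on $\supp(1-\chi)$, while near $\supp\chi$ we have $Xv\geq1/2$ and
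\[
\sigma^{(m)}(v)=\big((Xv)^{-1}X\big)^m\sigma(v).
\]
Integrating by parts $m$ times gives $|\langle\sigma^{(m)}(v),a\rangle|\leq C_m\|a\|_{C^m}$. This holds uniformly in $v$, and also uniformly for mollifications of $\sigma$ at small scales. We apply Taylor's formula to $s\mapsto\int\sigma(f_1+su)\,dx$ with $\sigma$ mollified, and then pass to the limit. For $\|u\|_{C^{m+1}}$ small, this yields
\begin{equation}\label{eq:taylor}
\|f_1+u\|_q^q=\sum_{i<m}\frac{B_i(u^i)}{i!}+O\big(\|u\|_{C^{m+1}}^m\big).
\end{equation}

Write $\psi(s)=s\,\omega(s)$, where $\omega$ is smooth and $\omega(0)=1$, and let $y_k=e^{-t\mu_k}$. For large $t$,
\[
\frac{P_tf}{\psi(e^{-t\lambda_1})}=f_1+\sum_{k\geq2}z_kf_k,\qquad z_k=y_k\,\frac{\omega(y_1y_k)}{\omega(y_1)}.
\]
We have $|z_k|\leq Cy_k$, and $\|f_k\|_{C^{m+1}}$ grows at most polynomially. Hence $\sum_{k>N}z_kf_k=O(e^{-t\mu_{N+1}})$ in $C^{m+1}$ for each $N\geq1$.

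Given $R$, choose $m$ and $N$ with $m\mu_2>R$ and $\mu_{N+1}>R$. By \eqref{eq:taylor}, the quantity in the lemma equals
\[
\sum_{i<m}\frac1{i!}B_i\Big(\Big(\sum_{k=2}^Nz_kf_k\Big)^i\Big)+o(e^{-Rt}).
\]
The sum is a smooth function of $(y_1,\ldots,y_N)$ near the origin, and its Taylor series gives the expansion. The coefficients do not depend on $R$, because the exponents $\alpha\cdot\mu$ are distinct. Those with $\alpha_1=0$ are found by setting $y_1=0$, which makes $z_k=y_k$. \qed

\section{Proof of Proposition \ref{prop:decode}}\label{app:decode}

Since $\|P_tf\|_q\sim e^{-t\lambda_1}\|f_1\|_q$, we have $\lambda_1=\lambda_1'$. The two expansions from Lemma~\ref{lem:expansion} then agree term by term, since the first term of their difference would dominate for large $t$. Let
\[
\mathcal E=\{\alpha\cdot\mu:c_\alpha\neq0\}=\{\alpha\cdot\mu':c'_\alpha\neq0\}.
\]

\emph{Step 1: each $\mu_k$ is a nonnegative rational combination of the $\mu_l'$.} This is clear for $k=1$, so let $k\geq2$. If $q>1$, then $B_2(f_k^2)=q(q-1)\int|f_1|^{q-2}f_k^2\,dx>0$. If $q=1$ and $f_k$ does not vanish identically on $Z$, then again $B_2(f_k^2)>0$. In both cases $2\mu_k\in\mathcal E$, which suffices.

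Suppose that $q=1$ and $f_k=0$ on $Z$. Then $f_k=vf_1$ with $v$ smooth, and $v|_Z\not\equiv0$ by unique continuation. The span of the $f_l$ is dense in $E$, and $E$ contains a function equal to one near $Z$. So $(vf_l)|_Z\not\equiv0$ for some $l$, and necessarily $l\neq1,k$. Since $s^i\delta^{(i)}(s)=(-1)^i\,i!\,\delta(s)$, we have
\[
B_{i+2}(f_k^if_l^2)=i!\,B_2(v^if_l^2)>0\qquad\text{for every even }i\geq0.
\]
Thus $i\mu_k+2\mu_l\in\mathcal E$ for every even $i$. Taking a difference shows that $\mu_k$ lies in the rational span of $\mu'$. Letting $i\to\infty$ shows that its coordinates are nonnegative.

\emph{Step 2: for each $k\geq2$, there is an $\alpha$ with $\alpha_k=1$ and $c_\alpha\neq0$.} Otherwise $B_3(f_kf_lf_{m})=0$ for all $l,m\notin\{0,1,k\}$. By continuity, $B_3(f_kuv)=0$ for all $u,v$ in the space $E_k$ of smooth functions orthogonal to $1$, $f_1$ and $f_k$.

If $q>1$, then $\sigma'''$ has no zero away from the origin, because $q\neq2$. Choosing $u=v\neq0$ in $E_k$, supported in a ball on which $f_1f_k\neq0$, gives a contradiction.

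If $q=1$, note that $1,f_1,f_k$ are linearly independent on $\M\setminus Z$. Every smooth function therefore agrees near $Z$ with an element of $E_k$. Hence $f_k\,\delta'(f_1)=0$, so that $f_k$ and $\nabla f_k$ vanish on $Z$. This contradicts unique continuation.

\emph{Step 3: conclusion.} By Step 1 and symmetry, the two linearly independent families $\mu$ and $\mu'$ generate the same cone over the nonnegative rationals. Its extreme rays are the rays through the members of either family. So there are a permutation $\pi$ and positive rationals $\theta_k$ with $\mu'_{\pi(k)}=\theta_k\mu_k$, where $\pi(1)=1$ and $\theta_1=1$.

For $k\geq2$, the exponent found in Step 2 has $\mu'_{\pi(k)}$-coordinate $1/\theta_k$, which must be an integer. By symmetry $\theta_k$ is an integer too, and so $\theta_k=1$. Both sequences increase for $k\geq2$, and hence $\mu_k=\mu_k'$ for all $k$.

It follows that $c_\alpha=c'_\alpha$ for all $\alpha$, which gives \eqref{eq:decode} when every $k_i\geq2$. The other cases follow by induction from $B_m(f_1a)=(q-m+1)B_{m-1}(a)$, which is Euler's identity for the homogeneous distribution $\sigma^{(m-1)}$. \qed

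\section{Proof of Lemma \ref{lem:jets}}\label{app:jets}

\emph{Step 1: relations between products.} We find nonempty closed proper subsets $K\subset\M$ and $K'\subset\M'$ such that, for any finite family $u_i,v_i\in E$,
\begin{equation}\label{eq:relations}
a=\sum_iu_iv_i\text{ is flat on }K\iff a'=\sum_iTu_i\,Tv_i\text{ is flat on }K'.
\end{equation}

Let $q$ be an odd integer, and take $K=Z$ and $K'=Z'$. Using $f_1$ as a coordinate, we see that $a$ is flat on $Z$ exactly when $a\,\delta^{(i)}(f_1)=0$ for all $i\geq1$. Every smooth function agrees near $Z$ with an element of $E$. So the condition says that $B_m(ae_3\cdots e_m)=0$ for all $m\geq q+2$ and all $e_3,\ldots,e_m\in E$. Now \eqref{eq:relations} follows from \eqref{eq:forms}.

If $q$ is not an odd integer, then $\sigma'''$ and $\sigma^{(4)}$ have no zero away from the origin. Choose nonzero $e,\tilde e\in E$ with disjoint supports. By \eqref{eq:forms}, the distribution $Te\,T\tilde e\,\sigma'''(f_1')$ annihilates $E'$, so it is constant. Hence
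\[
Te\,T\tilde e=c\,|f_1'|^{3-q}\sgn f_1'\qquad\text{on }\M'\setminus Z'.
\]
The left side is smooth across $Z'$. Since $q\geq1$ and $q\neq2$, the number $3-q$ is not a positive odd integer, and so $c=0$. Thus $K=\supp e$ and $K'=\supp Te$ are proper subsets, and both have interior points.

The function $a$ is flat on $K$ exactly when $ae=0$. This in turn holds exactly when $B_4(aev)=0$ for all $v\in E$. Indeed, in the latter case $ae\,\sigma^{(4)}(f_1)$ is a constant that vanishes outside $K$. The same reasoning applies on $\M'$, and \eqref{eq:relations} again follows from \eqref{eq:forms}.

\emph{Step 2: an isomorphism of algebras.} Let $\mathcal A$ be the quotient of $C^\infty(\M)$ by the ideal of functions flat on $K$, and define $\mathcal A'$ likewise. Since $K\neq\M$, every class has a representative in $E$. A function is flat exactly when its square is. So by \eqref{eq:relations}, $T$ induces a linear bijection $\mathcal A\to\mathcal A'$.

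Let $w$ represent the image of the class of $1$. Applying \eqref{eq:relations} to the relation $u\cdot v-1\cdot(uv)=0$ in $\mathcal A$ gives
\[
Tu\,Tv=w\,T(uv)\qquad\text{in }\mathcal A'.
\]
Taking $u=v=T^{-1}1$ shows that $w$ is invertible in $\mathcal A'$. Hence $w$ has no zero on $K'$, and $\Phi=w^{-1}T$ is an isomorphism of unital algebras.

\emph{Step 3: the map $\kappa$.} Embed $\M$ in $\R^n$, with coordinate functions $X=(X_1,\ldots,X_n)$ and nearest point projection $\Pi$. Let $Y:\M'\to\R^n$ represent $\Phi X$. For $y\in K'$, the map $u\mapsto(\Phi u)(y)$ is a unital homomorphism $C^\infty(\M)\to\R$. It is therefore evaluation at a point. This point is $Y(y)$, and it lies in $K$ because the homomorphism annihilates every function flat on $K$. So $\kappa=\Pi\circ Y$ is defined near $K'$ and maps $K'$ into $K$.

Given $u\in C^\infty(\M)$, let $H\in C^\infty(\R^n)$ equal $u\circ\Pi$ near $\M$. For $y\in K'$ and $m\geq1$, write
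\[
H=p+\sum_{|\beta|=m}(X-Y(y))^\beta H_\beta,
\]
with $p$ a polynomial and $H_\beta$ smooth. Applying $\Phi$ shows that $\Phi u$ and $H\circ Y$ both agree with $p\circ Y$ up to terms of order $m$ at $y$. Thus $\Phi u-u\circ\kappa$ is flat on $K'$.

The same construction for $\Phi^{-1}$ gives a map $\tilde\kappa$. The compositions $\kappa\circ\tilde\kappa$ and $\tilde\kappa\circ\kappa$ agree with the identity to infinite order on $K$ and $K'$, respectively. So the dimensions are equal, $\kappa$ maps $K'$ bijectively onto $K$, and $\kappa$ is a local diffeomorphism near $K'$.

\emph{Step 4: the metric and the weight.} By \eqref{eq:intertwine}, the function $w^{-1}\Delta'(w\cdot u\circ\kappa)-(\Delta u)\circ\kappa$ is flat on $K'$ for every smooth $u$. Hence the operator
\[
\Delta'+2w^{-1}\nabla w\cdot\nabla+w^{-1}\Delta'w
\]
and the Laplacian of $\kappa^*\g$ have the same coefficients to infinite order on $K'$. The second-order coefficients show that $\kappa^*\g-\g'$ is flat on $K'$. The Laplacians of these two metrics then agree to infinite order, and the first-order coefficients show that $dw$ is flat on $K'$. \qed

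\section{Proof of Lemma \ref{lem:open}}\label{app:open}

For $u\in E$, write $u(t)=\cos(t\sqrt{-\Delta})u$. We use the theorem of \citet{tataru} in its local and global forms \citep[see also][]{kklbook}. The local form says that a solution of the wave equation that vanishes on one side of a noncharacteristic hypersurface vanishes near it. The global form says that a solution on $\M\times\R$ that vanishes on $O\times(-\tau,\tau)$, with $O$ open, vanishes wherever $r(x,O)+|t|<\tau$.

Let $\Sigma$ be either $Z$ or an open subset of $\M$, and let $y\in\Sigma$. We claim that, for $u\neq0$,
\begin{equation}\label{eq:arrival}
\begin{split}
r(y,\supp u)=\sup\{\tau\geq0:\ &y\text{ has a neighborhood in }\Sigma\text{ on which}\\
&u(t)\text{ is flat for all }|t|<\tau\}.
\end{split}
\end{equation}
The inequality $\leq$ is finite speed of propagation. For open $\Sigma$, the reverse inequality is the global form of Tataru's theorem. For $\Sigma=Z$, suppose that $u(t)$ is flat on a relatively open set $O\subset Z$ for $|t|<\tau$. Multiplying the wave by the indicator of $\{f_1>0\}$ or of $\{f_1<0\}$ gives a solution near $O\times(-\tau,\tau)$. By the local form, the wave vanishes near this set, and the global form applies with any smaller $\tau$. This proves \eqref{eq:arrival}.

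If $q$ is not an odd integer, the lemma follows by restricting Lemma~\ref{lem:jets} to a small ball inside $K'$ and taking $\zeta=\kappa^{-1}$. Assume from now on that $q$ is an odd integer. Then $\kappa$ restricts to an isometry $Z'\to Z$, and we denote its inverse by $\zeta$. By Lemma~\ref{lem:jets}, \eqref{eq:intertwine} and \eqref{eq:arrival},
\begin{equation}\label{eq:distZ}
r(y,\supp u)=r'(\zeta y,\supp Tu),\qquad\forall\,y\in Z,\ u\in E\setminus\{0\}.
\end{equation}

Fix a component $Z_0$ of $Z$ and a unit normal field $\nu$ along it. Let $\nu'=(d\kappa)^{-1}\nu$, a unit normal field along $Z_0'=\zeta(Z_0)$. The function $w$ is constant on $Z_0'$, and we now write $w$ for this constant. Let $N$ be the one of the sets $\{f_1>0\}$, $\{f_1<0\}$ out of which $\nu$ points, and define $N'$ in the same way. Choose $\ell_0$ smaller than the injectivity radii of both manifolds and the normal injectivity radii of $Z$ and $Z'$. Extend $\zeta$ to the collar
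\[
\Omega=\{\exp_y(\ell\nu):y\in Z_0,\ 0<\ell<\ell_0\}\qquad\text{by}\qquad\zeta(\exp_y(\ell\nu))=\exp_{\zeta y}(\ell\nu').
\]
We will show that
\begin{equation}\label{eq:collar}
r(x,y)=r'(\zeta x,\zeta y),\qquad\forall\,x\in\Omega,\ y\in Z.
\end{equation}
Arrival times do not tell us from which side of $Z$ a wave came. We find this from the flow of energy.

\emph{The energy flux.} Let $x=\exp_{y_0}(\ell\nu)\in\Omega$. Take $\epsilon\in(0,\ell)$ so small that every point of $Z$ within distance $\ell+3\epsilon$ of $x$ lies in $Z_0$. Let $u\in E$ be nonzero and supported in $B(x,\epsilon)$, and put $\tau=\ell+2\epsilon$ and $u'=Tu$. For $|t|<\tau$, the Cauchy data of $u(t)$ on $Z$ are supported in $Z_0$. By Lemma~\ref{lem:jets}, those of $u'(t)$ on $Z'$ are supported in $Z_0'$, where they are $w$ times the corresponding data of $u(t)$.

Using unnormalized Riemannian volume, let
\[
\mathcal H(t)=\frac12\int_N\big(|\partial_tu(t)|^2+|\nabla u(t)|^2\big),
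\]
and define $\mathcal H'(t)$ from $u'$ and $N'$ in the same way. The time derivative of $\mathcal H$ is $\int_{Z_0}\partial_tu\,\partial_\nu u$, and $\mathcal H(0)=0$. Therefore
\[
\mathcal H'(t)-\mathcal H'(0)=w^2\,\mathcal H(t),\qquad|t|<\tau .
\]
There is a time $t_0\in(0,\tau)$ with $\mathcal H(t_0)>0$. Otherwise the wave, which is even in $t$, would vanish on $N\times(-\tau,\tau)$, although $r(N,\supp u)<\tau$. Thus $\mathcal H'(t_0)>\mathcal H'(0)$.

By \eqref{eq:distZ}, $u'$ vanishes near $Z'$. So $u'=a+b$, with $a$ smooth and supported in $N'$, and $b$ smooth and supported outside the closure of $N'$. Suppose that $\supp b$ had no point at distance less than $\tau$ from $Z'$. Then, on $N'$ and for $|t|<\tau$, the wave $u'(t)$ would equal the wave issued from $a$. The total energy of that wave is $\mathcal H'(0)$, which contradicts $\mathcal H'(t_0)>\mathcal H'(0)$.

Hence there is a point $x_\epsilon'\in\supp u'\setminus N'$ with $r'(x'_\epsilon,Z')<\ell+2\epsilon$. By \eqref{eq:distZ}, $r'(x_\epsilon',\zeta y)\geq r(x,y)-\epsilon$ for all $y\in Z$. A limit point $x'$, as $\epsilon\to0$, satisfies
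\[
x'\notin N',\qquad r'(x',Z')\leq\ell,\qquad r'(x',\zeta y)\geq r(x,y)\quad\forall\,y\in Z.
\]
Now $r(x,y)\geq\ell$ on $Z$, with equality only at $y_0$. So $\zeta y_0$ is the point of $Z'$ nearest to $x'$, at distance exactly $\ell$, and $x'=\exp_{\zeta y_0}(\pm\ell\nu')$. The sign is positive because $x'\notin N'$. Thus $x'=\zeta x$, which proves one inequality in \eqref{eq:collar}. The other follows by using $T^{-1}$.

\emph{The metric in the collar.} For $y\in Z$ near $y_0$, both distances in \eqref{eq:collar} are smooth. Differentiating in $x$ shows that $(d\zeta_x)^*$ takes the unit covector $d\,r'(\cdot,\zeta y)$ at $\zeta x$ to a unit covector. These covectors fill an open subset of the unit sphere, since every geodesic from $\zeta x$ close to the normal one meets $Z'$ near $\zeta y_0$. Quadratic forms that agree on an open cone are equal, and so $\zeta^*\g'=\g$ on $\Omega$.

Finally, $(T\varphi_k)\circ\zeta-w\varphi_k$ solves $(\Delta+\lambda_k)v=0$ on the connected set $\Omega$ and has zero Cauchy data on $Z_0$. It therefore vanishes on $\Omega$. The lemma follows by continuity of $T$. \qed

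\section{Proof of Lemma \ref{lem:global}}\label{app:global}

For $x\in\M$ and $x'\in\M'$, define functions on $\Omega$ by $r_x(y)=r(x,y)$ and $r'_{x'}(y)=r'(x',\zeta y)$. We first note that
\begin{equation}\label{eq:touch}
r_x\leq r_{\tilde x}\text{ on }\Omega,\text{ with equality at some }y_0\in\Omega\quad\Longrightarrow\quad x=\tilde x.
\end{equation}
This is clear if the common value is zero. Otherwise, let $y_s\in\Omega$ lie at a small distance $s>0$ from $y_0$ on a minimizing geodesic to $\tilde x$. Then $r_x(y_s)\leq r_x(y_0)-s$, so the same initial segment begins a minimizing geodesic to $x$. The two geodesics have the same length, and hence the same endpoint. The analogue of \eqref{eq:touch} holds on $\M'$.

By Lemma~\ref{lem:open}, \eqref{eq:intertwine}, and \eqref{eq:arrival} with $\Sigma=\Omega$, the identity \eqref{eq:distZ} holds for all $y\in\Omega$. Fix $x\in\M$ and $y_0\in\Omega$. Let $u_\epsilon\in E$ be nonzero and supported in $B(x,\epsilon)$, and choose a point of $\supp Tu_\epsilon$ nearest to $\zeta y_0$. A limit $x'$ of these points satisfies $r_x\leq r'_{x'}$, with equality at $y_0$. The same argument for $T^{-1}$ gives $\tilde x\in\M$ with $r'_{x'}\leq r_{\tilde x}$ and equality at $y_0$. By \eqref{eq:touch}, $\tilde x=x$, and so $r_x=r'_{x'}$.

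The point $x'$ is unique by \eqref{eq:touch}, and it equals $\zeta x$ when $x\in\Omega$. We therefore denote it by $\zeta x$ for every $x$. The map $\zeta:\M\to\M'$ is bijective by symmetry, and it is continuous by compactness and uniqueness. It satisfies
\begin{equation}\label{eq:alldist}
r(x,y)=r'(\zeta x,\zeta y),\qquad\forall\,x\in\M,\ y\in\Omega.
\end{equation}

The last step is the standard one for distance functions \citep{kklbook,hlos}. Given $x$, choose $p\in\Omega\setminus\{x\}$ and an interior point $y_0\in\Omega$ of a minimizing geodesic from $x$ to $p$. By \eqref{eq:alldist}, $\zeta y_0$ is an interior point of a minimizing geodesic from $\zeta x$ to $\zeta p$. Thus $r$ is smooth near $(x,y_0)$, and $r'$ is smooth near $(\zeta x,\zeta y_0)$.

As $y$ varies near $y_0$, the covectors $d\,r'(\cdot,\zeta y)$ at $\zeta x$ fill an open subset of the unit sphere. In particular, some $d$ of the functions $r'(\cdot,\zeta y)$ form coordinates near $\zeta x$, and \eqref{eq:alldist} shows that $\zeta$ is smooth near $x$. Differentiating \eqref{eq:alldist} as in Appendix~\ref{app:open} gives $\zeta^*\g'=\g$ at $x$. So $\zeta$ is a bijective local isometry, and hence an isometry. \qed

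\section{Proof of Theorem \ref{thm:onesided}}\label{app:onesided}

We saw in Section~\ref{sec:setup} that (ii) implies (i). Assume (i). By \eqref{eq:L2}, we can write $f'$ as a constant plus $\sum_{k\geq1}\tilde f_k$, where $\tilde f_k$ is an eigenfunction on $\M'$ with eigenvalue $\lambda_k$ and $\|\tilde f_k\|_2=\|f_k\|_2$. The map $Tf_k=\tilde f_k$ extends to a continuous map $E\to E'$ that preserves inner products and intertwines the Laplacians. It need not be onto.

The difference $\|P_tf\|_4^4-\|P'_tf'\|_4^4$ equals
\[
\sum_{k_1,\ldots,k_4\geq1}\ \prod_{i=1}^4\psi(e^{-t\lambda_{k_i}})\left(\int_\M f_{k_1}\cdots f_{k_4}\,dx-\int_{\M'}\tilde f_{k_1}\cdots\tilde f_{k_4}\,dx\right).
\]
By nonresonance, different multisets of indices have different sums of eigenvalues. If some bracket were nonzero, the one with the least sum would dominate as $t\to\infty$, contrary to (i). So $T$ also preserves integrals of fourfold products. For $a=\sum_iu_iv_i$ and $a'=\sum_iTu_i\,Tv_i$, with $u_i,v_i\in E$, this gives
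\begin{equation}\label{eq:quartic}
\int_{\M'}a'\,dx=\int_\M a\,dx,\qquad\int_{\M'}(a')^2\,dx=\int_\M a^2\,dx.
\end{equation}
In particular, $a'$ depends only on $a$.

Every $a\in C^\infty(\M)$ has this form. By a partition of unity, we may suppose that $a=a\theta$ for a cutoff $\theta$ supported in a small ball. Adding bump functions with disjoint supports outside the ball puts both factors in $E$ without changing their product. Applying \eqref{eq:quartic} to $a=1$ gives $a'=1$, by the case of equality in the Cauchy--Schwarz inequality.

Fix $y\in\M'$, and extend $\chi(u)=Tu(y)$ from $E$ to a distribution on $\M$. If $u,v\in E$ have disjoint supports, then $\chi(u)\chi(v)=0$ by \eqref{eq:quartic}. Taking $u$ and $v$ to be divergences of vector fields shows that $d\chi$ is supported in a single point $p$, or is zero. Since $d\geq2$, the complement of a point is connected. After subtracting a constant, which does not affect $\chi$ on $E$, we may assume that $\supp\chi\subset\{p\}$.

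Let $a,b$ be supported near $p$, and let $\theta$ be a cutoff in a small ball that equals one near $p$ and on their supports. We correct the four functions $a,b,\theta,ab$ by bumps with mutually disjoint supports, as above. The relation $a\cdot b=\theta\cdot(ab)$ then gives
\[
\chi(a)\chi(b)=\chi(1)\chi(ab).
\]
If $\chi(1)=0$, then $\chi=0$. Otherwise $\chi/\chi(1)$ is multiplicative, and so it is evaluation at $p$. In either case $Tu(y)=w(y)u(\kappa(y))$ for all $u\in E$, with some number $w(y)$ and some point $\kappa(y)$.

It follows that $a'=w^2\cdot(a\circ\kappa)$ for every $a\in C^\infty(\M)$. Taking $a=1$ gives $w^2=1$. Then $a\circ\kappa$ is smooth for every smooth $a$, so $\kappa$ is smooth. Locally $w=Tu/(u\circ\kappa)$ for a suitable $u\in E$, so $w$ is continuous and hence constant. Since $T$ intertwines the Laplacians, $\kappa$ satisfies \eqref{eq:lift}. By \citet{watson}, it is a Riemannian submersion with minimal fibers, and $\tilde f_k=w\,f_k\circ\kappa$ gives (ii). If the dimensions agree, then $\kappa$ is a Riemannian covering. If the volumes also agree, it has one sheet. \qed

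\end{document}
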